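# The Round Complexity of Correlated Equilibria in Games with Intermittent Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many communication rounds the players of a general finite game need to reach a correlated equilibrium. Each player knows its own payoff function, may compute without limit between rounds, and may send arbitrary messages. Consider $N$ players with $n$ actions each and messages of polynomial length. For every fixed $\epsilon\in(0,1)$ such that $1/\epsilon$ is not an integer, an $\epsilon$-correlated equilibrium takes $\Theta((\log n)^{\lfloor 1/\epsilon\rfloor})$ rounds once $N$ is a large enough multiple of $\log n$. At accuracy $1/\log n$, it takes $n^{1\pm o(1)}$ rounds with polylogarithmically many players. For *coarse* correlated equilibria of many-player games the answer is $\Theta(\log n/\epsilon^2)$, and it becomes $\tilde\Theta(\min\{L_c/\epsilon,1/\epsilon^2\})$ in games of coupling degree $L_c$. The lower bounds hold for all randomized protocols and extend to message lengths exponential in $N$. In the worst case, local computation therefore gives no acceleration over no-regret learning.

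## 1 Introduction

Many problems in economics and multi-agent learning are $N$-player games in which each player knows only its own objective. The players must communicate to reach an equilibrium, and synchronization is often far more expensive than computation.

Zindari et al. (2025) formalized this situation as *games with intermittent strategy communication*. They showed that in strongly monotone, weakly coupled games, local steps make the number of rounds independent of each player's conditioning. They also proposed predicting the opponents' moves as a heuristic for highly interactive games.

For general games, the natural targets are correlated equilibria (CE) and coarse correlated equilibria (CCE), because Nash equilibria require exponential communication (Hart and Mansour, 2010; Babichenko and Rubinstein, 2017). No-regret dynamics reach both targets, but they use a round after every update. A player who knows its entire payoff function could do much more. It could simulate its opponents, or broadcast its replies to a huge number of scenarios at once. This leads to two questions.

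- *Can local computation and long messages reduce the number of rounds in general games?*
- *What is the optimal number of rounds, and how does it depend on the coupling between the players?*

**Contributions.** We answer both questions for finite games with many players, without restricting the form of the protocol.

- For fixed accuracy $\epsilon$ with $1/\epsilon$ not an integer, we show that **CE takes $\Theta((\log n)^{\lfloor 1/\epsilon\rfloor})$ rounds**. The exponent is exact.
- For vanishing accuracy, we determine the logarithm of the round complexity up to a constant factor. In particular, **no protocol with polynomial messages finds a CE in $\mathrm{poly}(N,\log n,1/\epsilon)$ rounds**.
- We show that **CCE takes $\Theta(\log n/\epsilon^2)$ rounds**, so plain Hedge is optimal up to a constant. We also determine the acceleration allowed by **weak coupling**, up to logarithmic factors.
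- We introduce *locked chains*, which hide a sequential secret from players who know their own payoffs in full, and *ladders*, which make a swap deviation perform a tree search.

The new results are the lower bounds. The matching upper bounds are known algorithms, one of them with a small modification.

### 1.1 Related Works

**Game optimization.** Local-update methods for smooth games were studied by Zindari et al. (2025) and Yoon et al. (2025). Luo et al. (2026) give a method for convex-concave problems that is communication-optimal among gradient-span algorithms. For two-player zero-sum matrix games, the deterministic matrix-vector query complexity is $\tilde\Theta(\epsilon^{-2/3})$ (Karmarkar et al., 2026; Kornowski and Shamir, 2024). The lower bounds in these works limit how a player accesses its own objective. Ours do not.

**Regret minimization.** Blum and Mansour (2007) reach an $\epsilon$-CE in $O(n\log n/\epsilon^2)$ rounds. The works closest to ours are Dagan et al. (2024) and Peng and Rubinstein (2024), whose algorithms need $(\log n/\epsilon^2)^{O(1/\epsilon)}$ rounds. They also use tree-structured adversaries to prove swap-regret lower bounds of the form $\exp(\epsilon^{-c})$, with $c<1$, for large $n$.

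Adversarial lower bounds do not constrain players who all follow one protocol. Indeed, such players converge at rate $\tilde O(1/R)$ in $R$ rounds in any game of fixed size (Daskalakis et al., 2021; Anagnostides et al., 2022; Liu et al., 2026; Abbadi et al., 2026). Anagnostides et al. (2024) study computational barriers for this setting. Our barriers are unconditional.

**Communication complexity.** A CE can be found with polynomially many bits (Hart and Mansour, 2010). Lower bounds are known for total communication (Ganor and Karthik, 2018) and for payoff queries (Hart and Nisan, 2018). We know of no earlier superconstant round lower bound for CE or CCE that allows arbitrary polynomial-length messages.

Locked chains draw on pointer chasing (Nisan and Wigderson, 1993) and on hard instances for parallel optimization (Nemirovski, 1994). They use the standard fact that a short message says little about a random entry of a long random table (see, e.g., Unruh, 2007). Our CCE instance combines the random-sign lower bound for prediction with experts with a rule resembling the early-update perceptron of Collins and Roark (2004).

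## 2 Setting and preliminaries

A game has $N$ players, each with action set $[n]$, and payoff functions $u_i:[n]^N\to[0,1]$. A distribution $\mu$ on $[n]^N$ is an **$\epsilon$-CE** if
$$\mathbb E_{a\sim\mu}\big[u_i(\phi(a_i),a_{-i})-u_i(a)\big]\le\epsilon\qquad\text{for all } i \text{ and all }\phi:[n]\to[n].$$
It is an **$\epsilon$-CCE** if this holds for all constant maps $\phi$.

**Notation.** We write $\log$ for the base-2 logarithm and $\mathrm{TV}$ for total variation distance. The letters $c,C,C_0,C_1$ denote positive absolute constants when they appear in bounds.

**Definition 2.1 (Protocol).** Player $i$ knows $u_i$, and all players see two independent random strings $\omega,\omega'$. In each of $R$ rounds, the players simultaneously broadcast $B$ bits each. Each player then chooses an action. Messages and actions are arbitrary functions of what the player knows. The protocol *finds an $\epsilon$-CE* if, for every game, with probability at least $1/2$ over $\omega$, the law of the chosen profile over $\omega'$ is an $\epsilon$-CE. The definition for CCE is the same.

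This includes protocols that announce an equilibrium, since the players can sample from it using $\omega'$. It also includes private randomness and a coordinator who has no input. We write $R_{\rm CE}$ and $R_{\rm CCE}$ for the least possible number of rounds, given $N,n,\epsilon,B$.

**Definition 2.2 (Coupling degree).** Let $\beta_{ij}$ be the largest change in $u_i$ that player $j$ can cause by changing only its own action. The coupling degree is
$$L_c:=\max_i\sum_{j\ne i}\beta_{ij}.$$

This is the finite-game counterpart of the constant $L_c$ of Zindari et al. (2025). For a mixed profile $x$, let $g_i(x)=(u_i(b,x_{-i}))_{b\in[n]}$. Changing one player at a time bounds the error caused by outdated strategies $\bar x$:
$$\|g_i(x)-g_i(\bar x)\|_\infty\le \tfrac12L_c\max_j\|x_j-\bar x_j\|_1.\tag{1}$$

## 3 Locked chains and ladders

**Common Approach: An Online Adversary.** Regret lower bounds reveal fresh payoffs in every round. In our setting the game is fixed in advance, each player can inspect its whole payoff function, and the output need not be an average of past play. We therefore need a secret that can only be learned slowly, and a game whose every approximate equilibrium reveals that secret.

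**Method.** The first definition provides the secret.

**Definition 3.1 (Locked chain).** Fix $k$ parties, $T$ levels, an alphabet $[q]$, a list length $M$, a finite set $V$, and maps $w_t:[q]^{t+1}\to V$ for $1\le t<T$. Draw $z=(z_{t,j})\in[q]^{T\times k}$ uniformly. Write $z_t$ for its $t$-th row and $z_{t,-j}$ for that row without coordinate $j$.

An *entry* is a pair (key, value) in $[q]^{k-1}\times V$. Party $j$ receives $z_{1,j}$ and, for each $t<T$, a list $\Lambda_{t,j}$. To form this list, draw $M$ independent uniform entries and overwrite a uniformly chosen one with the *true entry*
$$\big(z_{t,-j},\ w_t(z_{1,j},\dots,z_{t+1,j})\big).$$
The other entries are *decoys*. The lists are independent given $z$.

A party that learns $z_t$ can look up a value carrying its share of $z_{t+1}$. The next lemma shows that the end of the chain cannot be reached faster than one level per round.

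**Lemma 3.2.** *Let $\Pi$ be the transcript of a deterministic protocol on a locked chain, with $R\le T-1$ rounds of simultaneous $B$-bit broadcasts. The law of $(z,\Pi)$ is within total variation distance*
$$4kT^4|V|\sqrt{B/M}$$
*of a law under which $z$ is uniform and $\Pi$ is independent of $z_T$.*

The second definition provides the payoffs. In it, $y\in[q]^T$ stands for one player's column of $z$.

**Definition 3.3 (Ladder).** A $(T,D,q)$-ladder consists of the following.

1. A finite action set $A$. Each action *contains* at most $D$ symbols of $[q]$ at each level $t\in[T]$.
2. For each *target* $\tau\in[T]$, a set $\mathcal C_\tau\subseteq\{\tau,\dots,T\}$ of at most $D$ *critical levels*.
3. For each $\tau$, a score $U_\tau:[q]^T\times A\to[0,D]$. It depends on $y$ only through a fixed set of at most $S$ coordinates, all of index at most $\tau$.
4. For each $y$, a map $\phi_y:A\to A$ such that, for all $\tau$ and $b\in A$,
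$$U_\tau(y,\phi_y(b))\ge U_\tau(y,b)+1\tag{2}$$
unless $b$ contains $y_t$ at some level $t\in\mathcal C_\tau$.

The *size* of the ladder is $\max\{|A|,T,q^{S/D}\}$.

**Lemma 3.4.** *Let $K,q\ge2$ and $E\ge1$ be integers, and let $T=K^E$. There exist*

- *(i) a $(T,E,q)$-ladder of size at most $Tq^{KE}$;*
- *(ii) a $(T,2E,q)$-ladder of size at most $Tq^{K}$.*

**Intuition.** The target $\tau$ is the first level that the players do not yet know. The score knows $\tau$ but nothing beyond it, while the deviation $\phi_y$ knows all of $y$ but not $\tau$. An action guesses $y$ at $K$ evenly spaced levels. Its first wrong guess tells the deviation which of $K$ subintervals contains $\tau$, and the deviation moves into that subinterval. The score rewards each step of this search. Thus $K^E$ levels fit into a score range of only $E$.

## 4 Communication Guarantees

**Theorem 4.1 (Correlated equilibria).**

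*(a) Fix $\epsilon\in(0,1)$ such that $1/\epsilon$ is not an integer. There is a constant $C_\epsilon$ such that, whenever $n\ge C_\epsilon$, $B\ge C_\epsilon n\log n$ and $N\ge C_\epsilon\log B$,*
$$\boxed{R_{\rm CE}=\Theta_\epsilon\big((\log n)^{\lfloor1/\epsilon\rfloor}\big).}$$

*(b) Let $n\ge C$, $\epsilon\le1/4$, $B\ge Cn\log(n/\epsilon)$ and $N\ge C\epsilon^{-4}\log B$. Then*
$$\min\big\{(\log n)^{1/(16\epsilon)},\,n^{1-o(1)}\big\}-1\ \le\ R_{\rm CE}\ \le\ \min\Big\{\Big(\frac{C\log n}{\epsilon^2}\Big)^{\lceil2/\epsilon\rceil},\ \frac{Cn\log n}{\epsilon^2}\Big\},$$
*where the $o(1)$ term depends only on $n$.*

**Corollary 4.2.** *Under the hypotheses of (b), if also $\epsilon\ge1/n$, then*
$$\log R_{\rm CE}=\Theta\big(\min\{\epsilon^{-1}\log\log n,\ \log n\}\big).$$
*For $\epsilon=1/\log n$ and $B=\mathrm{poly}(n)$, we have $R_{\rm CE}=n^{1\pm o(1)}$ already with $N=O(\log^5n)$ players.*

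**Theorem 4.3 (Coarse correlated equilibria).** *Put $\lambda=\log(B/\epsilon)$. Let $n\ge2$, $\epsilon\le1/C$, $B\ge Cn\log(n/\epsilon)$, $N\ge C\epsilon^{-4}\lambda\log n$ and $L\in[C\lambda\epsilon,\infty]$. On the class of games with $L_c\le L$,*
$$c\log n\cdot\min\Big\{\frac1{\epsilon^2},\frac{L}{\lambda\epsilon}\Big\}\ \le\ R_{\rm CCE}\ \le\ C\log n\cdot\min\Big\{\frac1{\epsilon^2},\frac{L\log(1/\epsilon)}{\epsilon}\Big\}.$$
*In particular, for general games,*
$$\boxed{R_{\rm CCE}=\Theta(\log n/\epsilon^2).}$$

**Table 1.** Rounds needed in games with many players.

| Target | Method attaining the upper bound | Lower bound for all protocols (this work) |
|---|---|---|
| CE, fixed $\epsilon$, $1/\epsilon\notin\mathbb N$ | Dagan et al.; Peng and Rubinstein (Lemma B.1) | $\Omega((\log n)^{\lfloor1/\epsilon\rfloor})$ |
| CE, $\epsilon=1/\log n$ | Blum and Mansour | $n^{1-o(1)}$ |
| CCE | Hedge | $\Omega(\log n/\epsilon^2)$ |
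| CCE, $L_c\le 1/\epsilon$ | Clairvoyant updates (Piliouras et al., 2022) | $\tilde\Omega(L_c/\epsilon)$ |

**Weakly and Non-Weakly Coupled Games.** Up to logarithmic factors, Theorem 4.3 places the threshold for communication acceleration at $L_c\approx1/\epsilon$. Below it, the number of rounds is proportional to the coupling degree. Above it, no protocol improves on Hedge by more than a constant factor. This covers every scheme that predicts or simulates the opponents.

**Message Length.** For fixed $n$ and $\epsilon$, the lower bounds for general games allow $B=2^{\Omega(N)}$. An exponential limit is necessary: with $B=O(n^N\log(1/\epsilon))$, every player can broadcast its rounded payoff table in one round.

**Remark 4.4.** Appendix B.1 turns any deterministic online learner into a protocol, with an arbitrarily small loss in accuracy. Theorem 4.1(a) therefore also determines the shortest horizon at which such a learner can guarantee average swap regret $\epsilon$ against an adversary. It is $\Theta_\epsilon((\log n)^{\lfloor1/\epsilon\rfloor})$.

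## 5 Conclusion

In general games with many players, unlimited local computation and very long messages cannot replace interaction. Several cases remain open.

- Our lower bounds need the number of players to grow, and we have not optimized this dependence.
- When $1/\epsilon$ is an integer $D$, we only place the exponent in Theorem 4.1(a) between $D-1$ and $D$.
- The dependence on $L_c$ has a logarithmic gap for CCE, and we have not determined it for CE.

## A Missing Proofs for Section 3

### A.1 Proof of Lemma 3.2

We use two elementary facts.

**(F1)** Suppose two sequential processes have the same initial law. Their total variation distance is at most the sum, over steps, of the expected distance between their transition kernels. The expectation may be taken under either process. This follows by coupling the processes until they first disagree.

**(F2)** If the joint laws $\mu\otimes\kappa$ and $\mu'\otimes\kappa'$ are within distance $\alpha$, then $\mathbb E_\mu\mathrm{TV}(\kappa,\kappa')\le2\alpha$. Indeed, the left side equals $\mathrm{TV}(\mu\otimes\kappa,\mu\otimes\kappa')$, and $\mathrm{TV}(\mu,\mu')\le\alpha$.

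**Lemma A.1.** *Let $\Lambda$ be a list of $M$ independent uniform entries, let $v$ be an independent uniform key, and fix $w\in V$. Obtain $\Lambda'$ by overwriting a uniform position of $\Lambda$ with $(v,w)$. If $f$ takes at most $2^b$ values, then*
$$\mathrm{TV}\big((v,f(\Lambda')),(v,f(\Lambda))\big)\le|V|\sqrt{b/M}.$$

*Proof.* Let $J$ be a uniform position. The entries are independent, and $\Lambda_J$ is independent of $J$. Hence
$$I(f(\Lambda);\Lambda_J)\le\frac1M\sum_{j=1}^MI(f(\Lambda);\Lambda_j)\le \frac bM.$$
By Pinsker's inequality, the law of $(\Lambda_J,f(\Lambda))$ is within $\sqrt{b/M}$ of the product of its marginals. Condition both laws on the value of $\Lambda_J$ being $w$. This event has probability $1/|V|$ under both, so the distance grows by a factor of at most $|V|$. The conditioned laws are the two laws in the statement. ∎

*Proof of Lemma 3.2.* For $0\le s\le T-1$, define an *$s$-input* as in Definition 3.1, except that only the lists with $t\le s$ receive their true entries. Its law given $z$ depends only on $z_1,\dots,z_{s+1}$. The real input is a $(T-1)$-input.

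Let $\Pi_{<r}$ denote a history of $r-1$ rounds. Draw an $s$-input for party $j$ given $z$, and condition on it producing the messages of $j$ in $\Pi_{<r}$. Let $\kappa^s_{j,r}(\cdot\mid z,\Pi_{<r})$ be the resulting law of the round-$r$ message of $j$. If the conditioning event is null, use the all-zero message.

Let $P$ be the real law of $(z,\Pi)$. Given $z$, the inputs are independent, and a history imposes a separate condition on each input. So under $P$ the round-$r$ messages are conditionally independent, with laws $\kappa_{j,r}^{T-1}$.

Define $Q$ by drawing $z$ uniformly and using $\kappa_{j,r}^{r-1}$ instead. Under $Q$, round $r$ uses only $z_1,\dots,z_r$, so $\Pi$ is independent of $z_T$. It remains to bound $\mathrm{TV}(P,Q)$. Put
$$d_{j,r}=\mathrm{TV}\big(\kappa_{j,r}^{T-1},\kappa_{j,r}^{r-1}\big),\qquad\eta=|V|\sqrt{RB/M}.$$

Let $P_j^s$ be the process in which party $j$ holds an $s$-input and follows the protocol, while all other parties use their kernels from $Q$. In this process the conditional law of the round-$r$ message of $j$ is $\kappa^s_{j,r}$.

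*Claim.* For $r\le s\le T-1$, the laws of $(z,\Pi_{<r},\text{round-}r\text{ message of }j)$ under $P_j^s$ and $P_j^{s-1}$ are within $\eta$.

To prove the claim, condition on three things: all of $z$ except the key $z_{s,-j}$, all lists of $j$ except $\Lambda_{s,j}$, and the random seeds with which the other parties sample their messages. The other lists of $j$ do not involve $z_{s,-j}$, so this key is still uniform. The true value of $\Lambda_{s,j}$ depends only on column $j$ of $z$, so it is now fixed.

Before round $r$, the other parties use only $z_1,\dots,z_{r-1}$, which are fixed as well. The first $r$ messages of $j$ are therefore a fixed function of $\Lambda_{s,j}$. They have at most $RB$ bits and determine $\Pi_{<r}$. Lemma A.1 gives the claim.

Summing the claim over $s$ and applying (F2) gives $\mathbb E_{P_j^{T-1}}d_{j,r}\le2T\eta$. By (F1), $\mathrm{TV}(P_j^{T-1},Q)\le2RT\eta$. Since $0\le d_{j,r}\le1$,
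$$\mathbb E_Qd_{j,r}\le2T\eta+2RT\eta\le4RT\eta.$$
A second use of (F1) yields
$$\mathrm{TV}(P,Q)\le\sum_{j,r}\mathbb E_Qd_{j,r}\le4kR^2T\eta\le4kT^4|V|\sqrt{B/M}.\qquad∎$$

### A.2 Proof of Lemma 3.4

Take the complete $K$-ary tree of depth $E$ with leaves $1,\dots,T$ in order. Identify each node with its interval of leaves. The *checkpoints* of an internal node are the right endpoints of its $K$ children. Let $\mathcal C_\tau$ consist of the right endpoints of the nodes of depths $1,\dots,E$ that contain $\tau$.

A *probe* is a pair $(I,g)$, where $I$ is an internal node and $g$ assigns a symbol to each checkpoint of $I$. It contains the symbol $g(t)$ at level $t$. Given $y$ and $\tau$, we use the following terms.

- The probe is *correct* if $g$ agrees with $y$ at every checkpoint.
- It *points to* the child whose right endpoint is the first checkpoint where $g$ and $y$ differ. If there is none, it points to the last child.
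- It is *on track* if $\tau\in I$ and $g$ agrees with $y$ at all checkpoints $t<\tau$. If $I$ has depth $E-1$, we also require $g(\tau)=y_\tau$.

The first two notions do not depend on $\tau$. For fixed $\tau$, the third depends on at most $S=KE$ coordinates of $y$, all of index at most $\tau$. Probes have two properties.

**(P1)** A correct probe at a node containing $\tau$ is on track.

**(P2)** Suppose a probe is on track and does not contain $y_t$ at any level $t\in\mathcal C_\tau$. Then its depth is at most $E-2$, and it points to the child containing $\tau$.

Property (P1) is immediate. For (P2), let $t$ be the right endpoint of the child containing $\tau$. Then $t\in\mathcal C_\tau$, so $g(t)\ne y_t$. All earlier checkpoints are smaller than $\tau$, so $g$ agrees with $y$ there. At depth $E-1$ we would have $t=\tau$, which contradicts being on track.

*Ladder (i).* An action is a sequence of $E$ probes along a path from the root to depth $E-1$. It contains the symbols that its probes contain. There are at most $Tq^{KE}$ actions. The score is the length of the longest initial segment of on-track probes.

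The map $\phi_y$ follows the old path as long as each probe points to the next node. At the first probe of depth at most $E-2$ that points elsewhere, it moves to the indicated child and then continues through first children. It places correct probes along the new path.

Suppose an action has score $U$ and does not contain $y_t$ at any level $t\in\mathcal C_\tau$. By (P2), $U\le E-1$, and each of the first $U$ probes points to the child containing $\tau$. The first $U+1$ nodes of the new path therefore contain $\tau$. By (P1), the new score is at least $U+1$.

*Ladder (ii).* An action is a single probe, so there are at most $Tq^K$ actions. Its score is its depth, plus $E$ if it is on track. The map $\phi_y$ sends a probe of depth at most $E-2$ to the correct probe at the child it points to. It sends a probe of depth $E-1$ to the correct probe at the root.

An off-track probe of depth at most $E-2$ gains at least one, because its depth increases. An off-track probe of depth $E-1$ goes from score $E-1$ to score $E$. An on-track probe that avoids the exception in (2) gains one, by (P2) and (P1). ∎

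## B Missing Proofs for Section 4

### B.1 Upper bounds

**From learners to protocols.** Each player runs an online learner and broadcasts its mixed strategy, rounded to $\ell_1$ error $\xi$. This takes $O(n\log(n/\xi))$ bits. It then feeds the learner $g_i(x)$, where $x$ is the broadcast profile. At the end, the players use $\omega'$ to pick a uniform round and to sample independently from the strategies of that round. Average swap regret $\alpha$ gives an $(\alpha+\xi)$-CE, and average external regret $\alpha$ gives an $(\alpha+\xi)$-CCE.

For payoffs in $[0,1]$ and horizon $R$, Hedge has average external regret at most $\sqrt{\ln n/R}$ (Cesa-Bianchi and Lugosi, 2006). The algorithm of Blum and Mansour (2007) has average swap regret $O(\sqrt{n\log n/R})$. These give the bounds $C\log n/\epsilon^2$ and $Cn\log n/\epsilon^2$.

The next lemma is the algorithm of Dagan et al. (2024) and Peng and Rubinstein (2024), with one constant learner added.

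**Lemma B.1.** *For integers $D,H\ge1$, average swap regret at most $\frac1{D+1}+\sqrt{\ln n/H}$ is attainable with horizon $H^D$.*

*Proof.* Play the uniform mixture of learners $0,\dots,D$. Learner $0$ plays a fixed action. Learner $d\ge1$ restarts Hedge on each block of length $H^{D-d+1}$. It updates once per sub-block of length $H^{D-d}$, using the average payoff vector of that sub-block.

Let $O_d\le1$ be the average payoff obtained by choosing the best action separately on each block of length $H^{D-d}$. Learner $d$ is constant on these blocks, so after any swap it earns at most $O_d$. Without the swap it earns at least $O_{d-1}-\sqrt{\ln n/H}$ if $d\ge1$, and at least $0$ if $d=0$. Summing over $d$, the terms $O_d$ telescope to $O_D\le1$. Divide by $D+1$. ∎

For Theorem 4.1(a), take $D=\lfloor1/\epsilon\rfloor$. Then $1/(D+1)<\epsilon$, so $H=O_\epsilon(\log n)$ suffices. For (b), take $D=\lceil2/\epsilon\rceil$, $H=\lceil16\ln n/\epsilon^2\rceil$ and $\xi=\epsilon/4$.

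**Weak coupling.** We use the clairvoyant updates of Piliouras et al. (2022). Given $x^1,\dots,x^{t-1}$, define
$$\Gamma_t(x)_i=\mathrm{softmax}\Big(\frac1L\Big(g_i(x)+\sum_{s<t}g_i(x^s)\Big)\Big).$$
Softmax is 1-Lipschitz from $\ell_\infty$ to $\ell_1$. By (1), $\Gamma_t$ is thus a $\frac12$-contraction in the norm $\max_i\|x_i\|_1$. Iterating it for $O(\log(1/\epsilon))$ rounds, with rounding error $\epsilon/16$, gives a profile $x^t$ within $\epsilon/2$ of $\Gamma_t(x^t)$.

By the be-the-leader lemma, the strategies $\Gamma_t(x^t)_i$ have total regret at most $L\ln n$ against the vectors $g_i(x^t)$. Hence the uniform mixture of the first $\lceil2L\ln n/\epsilon\rceil$ profiles is an $\epsilon$-CCE.

### B.2 Proof of the lower bounds in Theorem 4.1

We may construct games with fewer than $N$ players and fewer than $n$ actions. Extra players get constant payoffs and affect nobody, so everyone can simulate them. Extra actions are copies of an existing action.

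**Proposition B.2.** *Let $\gamma\in(0,1/2]$. Suppose there is a $(T,D,q)$-ladder of size at most $n$ with $q\ge80D^3/\gamma$. If $\epsilon\le(1-\gamma)/D$ and $N\ge C\gamma^{-2}D^4\log(nB)$, then $R_{\rm CE}\ge T-1$.*

*Proof.* Set
$$J=\lceil12D^2/\gamma\rceil,\qquad h=4\lceil C_0J\log(nB)\rceil,\qquad k=Jh,\qquad M=2^{h/4},\qquad V=[q]^S.$$
We use $k$ players, and $k\le N$ if $C$ is large enough relative to $C_0$. Since $T\le n$ and $|V|\le n^D$, a large enough $C_0$ ensures
$$kT\le2^{h/4},\qquad n^k\le2^{h^2/4},\qquad4kT^4|V|\sqrt{nB/M}+2^{-h}<\frac{\gamma}{16D}.\tag{3}$$
The assumption on $q$ gives
$$\binom kh\Big(\frac Dq\Big)^h\le\Big(\frac{eJD}q\Big)^h\le2^{-h}.\tag{4}$$

**The game.** Let $w_{\tau-1}(y_1,\dots,y_\tau)\in V$ list the coordinates on which $U_\tau$ depends, padded to length $S$. We can then write $U_\tau(w,b)$ for any $w\in V$. Draw a locked chain with these maps and with one party per player.

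A profile $a\in A^k$ *shows* the key $v$ to player $i$ at level $t$ if at least $h$ players $j\ne i$ have actions containing $v_j$ at level $t$.

Player $i$ finds the largest $t<T$ such that the key of some entry of $\Lambda_{t,i}$ is shown to it at level $t$. It takes the value $w$ of the first such entry and sets $\tau=t+1$. If there is no such $t$, it sets $\tau=1$ and $w=w_0(z_{1,i})$. Its payoff is
$$u_i(a)=U_\tau(w,a_i)/D.$$
The pair $(\tau,w)$ does not depend on $a_i$, and the function $u_i$ is determined by the input of party $i$.

**Few players are fooled.** Say that $a$ *fools* $i$ if it shows $i$ the key of one of its decoys, at that decoy's level. For a fixed $a$, (4) bounds the probability of this by $TM2^{-h}$, and these events are independent across players. By (3), the probability that some profile fools at least $h$ players is at most
$$n^k\,(kTM2^{-h})^h\le2^{-h^2/4}\le\tfrac12.$$
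Call the instance *good* if every profile fools fewer than $h$ players.

**Every equilibrium reveals the last level.** Fix a good instance. Let $\nu_t(a)$ count the players $j$ whose action contains $z_{t,j}$ at level $t$. Call $a$ *terminal* if $\nu_T(a)\ge h$. Player $i$ will use the deviation $\phi_i=\phi_y$ with $y=(z_{t,i})_{t\le T}$.

Let $a$ be non-terminal. Let $t^*<T$ be the largest level with $\nu_{t^*}(a)\ge h$, or $0$ if there is none. Put $\tau=t^*+1$. Set aside three groups of players:

1. The fooled players. There are fewer than $h$ of them.
2. If $t^*\ge1$ and $\nu_{t^*}(a)=h$, the $h$ players counted by $\nu_{t^*}(a)$.
3. The players $i$ whose action contains $z_{t,i}$ at some level $t\in\mathcal C_\tau$. Each such level exceeds $t^*$, so there are at most $Dh$ of them.

Every remaining player uses the target $\tau$ and its true value. By (2), deviating raises its score by at least 1. Each player set aside loses at most $D$. Therefore
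$$\frac Dk\sum_i\big[u_i(\phi_i(a_i),a_{-i})-u_i(a)\big]\ge1-\frac{(D+1)(D+2)}J\ge1-\frac\gamma2.$$
At a terminal profile, the left side is at least $-D$. If an $\epsilon$-CE gives mass $p$ to terminal profiles, taking expectations yields
$$1-\gamma\ge D\epsilon\ge1-\frac\gamma2-(D+1)p,\qquad\text{so}\qquad p\ge\frac\gamma{4D}.$$

**The reduction.** Suppose a protocol finds an $\epsilon$-CE in $R\le T-2$ rounds. The parties run it on this game and use one more round to broadcast their actions. Every message fits in $nB$ bits. The broadcast profile is terminal with probability at least $\frac12\cdot\frac12\cdot\frac\gamma{4D}=\frac{\gamma}{16D}$.

By (4), a profile independent of $z_T$ is terminal with probability at most $2^{-h}$. Apply Lemma 3.2 for each fixed $(\omega,\omega')$. Together with (3), it shows that the broadcast profile is terminal with probability less than $\gamma/(16D)$. This is a contradiction. ∎

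*Proof of Theorem 4.1(a).* Put $D=\lfloor1/\epsilon\rfloor$ and $\gamma=\min\{1/2,1-\epsilon D\}$. Then $\gamma>0$, because $1/\epsilon$ is not an integer. Let
$$q=\lceil80D^3/\gamma\rceil,\qquad K=\Big\lfloor\frac{\log n}{2D\log q}\Big\rfloor.$$
For large $n$, ladder (i) with $E=D$ has size at most $(\log n)^D\sqrt n\le n$. Proposition B.2 gives $R_{\rm CE}\ge K^D-1=\Omega_\epsilon((\log n)^D)$. ∎

*Proof of Theorem 4.1(b).* Put $K=\lceil\sqrt{\log n}\,\rceil$. Let $E_0$ be the largest integer with $K^{E_0}(1280E_0^3)^K\le n$. Since $E_0\le\log n$, we have $K\,(1280(E_0+1)^3)^K=n^{o(1)}$. Maximality of $E_0$ then gives $K^{E_0}\ge n^{1-o(1)}$.

Take $E=\min\{E_0,\lfloor1/(4\epsilon)\rfloor\}\ge1$. Apply Proposition B.2 to ladder (ii), with $D=2E$, $\gamma=1/2$ and $q=1280E^3$. This gives $R_{\rm CE}\ge K^E-1$. Finally, $\lfloor1/(4\epsilon)\rfloor\ge1/(8\epsilon)$, which yields the stated bound. ∎

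### B.3 Proof of the lower bound in Theorem 4.3

Let $h$ be the largest odd integer not exceeding $c\min\{\epsilon^{-2},L/(\lambda\epsilon)\}$. The small constant $c$ is chosen after the large integer $C_1$ below, and the hypotheses of the theorem then ensure $h\ge3$. Set
$$m=\lfloor\log n\rfloor,\qquad T=mh,\qquad\delta=\frac1{1000\sqrt h},\qquad\theta=\frac\epsilon\delta\le1,$$
$$q=(2TB)^{C_1},\qquad M=q^3,\qquad\rho=\lceil\log(2Tq)\rceil,\qquad G=\lceil500\,\delta^{-2}T\log q\rceil.$$
Then $\rho=O(\lambda)$, $G\ge160\rho/\delta^2$ and $G=O(\epsilon^{-4}\lambda\log n)$.

Draw a locked chain with $k=5$, $V=[q]$ and $w_t(y)=y_{t+1}$. Each party controls $G$ players, each with action set $\{\pm1\}^m$. We show that $R_{\rm CCE}\ge T-1$, which proves the theorem.

**Reading a path from a profile.** A *path* is a sequence $\pi=(p_1,\dots,p_t)$ with $p_\ell\in[q]^5$ and length $|\pi|=t\le T$. It is *true* if it is a prefix of $z$, and *false* otherwise. Write $\pi_{<\ell}=(p_1,\dots,p_{\ell-1})$.

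Draw independent, public, uniform signs $\sigma_i(\pi,p)$ for all players $i$, paths with $|\pi|<T$, and symbols $p\in[q]$. Define
$$\psi_i(\pi,p;b)=\sigma_i(\pi,p)\,b_{1+(|\pi|\bmod m)},\qquad f_a(\pi,j,p)=\frac1G\sum_{i\in\text{party }j}\psi_i(\pi,p;a_i),$$
$$\mathrm{lead}_a(\pi)=\min_{\ell\le|\pi|,\ j,\ p\ne p_{\ell,j}}\big[f_a(\pi_{<\ell},j,p_{\ell,j})-f_a(\pi_{<\ell},j,p)\big].$$
The empty path has lead $+\infty$. A path with positive lead takes the unique maximizers at each step. So of any two such paths, one is a prefix of the other. Call $a$ *terminal* if $\mathrm{lead}_a(z)>0$.

**The game.** For $|\pi|=t<T$, party $j$ predicts its next symbol $e_j(\pi)$. If $t=0$, the prediction is $z_{1,j}$. Otherwise it is the value of the first entry of $\Lambda_{t,j}$ with key $p_{t,-j}$, or 1 if there is none. The party *accepts* $\pi$ if $p_{\ell,j}=e_j(\pi_{<\ell})$ for all $\ell\le t$.

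A *move* of party $j$ is a pair $(\pi,p)$ such that $j$ accepts $\pi$ and $p\ne e_j(\pi)$. It is true or false according as $\pi$ is. Its gap and its strength are
$$\mathrm{gap}_a=f_a(\pi,j,e_j(\pi))-f_a(\pi,j,p),\qquad s=\max\Big\{0,\ \min\Big\{1,\frac{\mathrm{lead}_a(\pi)}\delta,\ 2-\frac{\mathrm{gap}_a}\delta\Big\}\Big\}.$$
Let $\mathbf s$ be the vector of strengths of the moves of party $j$. Give each move the weight $W_a=s^\rho/\|\mathbf s\|_\rho^{\rho-1}$, with all weights zero if $\mathbf s=0$. At most $Tq\le2^{\rho-1}$ strengths are positive. The total weight of a party is therefore
$$\|\mathbf s\|_\rho\in\big[\|\mathbf s\|_\infty,\ 2\|\mathbf s\|_\infty\big]\subseteq[0,2].$$
The payoff of a player $i$ in party $j$ is
$$u_i(a)=\frac12+\frac\theta8\sum_{\text{moves }(\pi,p)\text{ of }j}W_a(\pi,p)\,\big[\psi_i(\pi,e_j(\pi);a_i)-\psi_i(\pi,p;a_i)\big].$$
It lies in $[0,1]$, and it is determined by the public signs and the input of party $j$.

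**Lemma B.3.** *Changing one player's action changes each party's weight vector by at most $16\rho/(\delta G)$ in $\ell_1$. Moreover, $L_c\le L$.*

*Proof.* Each value of $f_a$ changes by at most $2/G$, so each strength changes by at most $4/(\delta G)$. On the segment between the two strength vectors, differentiation and Hölder's inequality give
$$\|dW\|_1\le\rho\|d\mathbf s\|_\rho+(\rho-1)\|d\mathbf s\|_\rho\le4\rho\|d\mathbf s\|_\infty.$$
The last step uses that at most $2^\rho$ coordinates are involved. This proves the first claim.

It follows that any player changes another player's payoff by at most $4\theta\rho/(\delta G)$. Summing over $5G$ players gives $L_c\le20\theta\rho/\delta=2\cdot10^7\epsilon\rho h$. This is at most $L$ when $c$ is small enough. ∎

**The deviation.** Consider a player $i$ in party $j$. Each of its $m$ action bits is used by exactly $h$ of the functions $\psi_i(z_{<t},z_{t,j};\cdot)$, $t\in[T]$. Let $a_i^*$ set that bit to the majority of the corresponding $h$ signs. Call the instance *good* if both of the following hold.

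1. No decoy has the same key as the true entry of its list.
2. We have $f_{a^*}(z_{<t},j,z_{t,j})\ge499\delta$ for all $t,j$, and $|f_{a^*}|\le\delta$ at every other triple.

Condition 1 fails with probability at most $5TM/q^4\le1/4$.

For condition 2, fix $z$. Each value of $f_{a^*}$ is an average of $G$ independent signs. At a triple $(z_{<t},j,z_{t,j})$, their mean is $\mathbb E|S_h|/h\ge1/\sqrt{3h}\ge500\delta$, where $S_h$ is a sum of $h$ uniform signs. At every other triple, their mean is zero. There are at most $q^{5T}$ triples. By Hoeffding's inequality, condition 2 fails with probability at most $2q^{5T}e^{-G\delta^2/2}\le1/4$.

So the instance is good with probability at least $1/2$. In a good instance, $e_j(z_{<t})=z_{t,j}$ for all $t$ and $j$.

**Lemma B.4.** *In a good instance, at every non-terminal profile, the total weight $W_{\rm true}$ of the true moves of all parties is at least $1/3$.*

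*Proof.* Let $\bar s$ be the largest strength of a false move, or 0 if there is none. We first show that $W_{\rm true}\ge\bar s$, and may assume $\bar s>0$.

Some false path $\pi$ has lead at least $\bar s\delta$. Let $\ell$ be its first false step, and choose $j$ with $p_{\ell,j}\ne z_{\ell,j}$. The true move $(\pi_{<\ell},p_{\ell,j})$ of party $j$ has negative gap, and its path has lead at least $\bar s\delta$. Its strength is thus at least $\bar s$. Every false path with positive lead begins with $(p_1,\dots,p_\ell)$, so party $j$ accepts none of them. All the weight of party $j$ is therefore on true moves, and $W_{\rm true}\ge\bar s$.

Next, let $t$ be the first level with $\mathrm{lead}_a(z_1,\dots,z_t)<\delta$. It exists because $a$ is non-terminal. The path $z_{<t}$ has lead at least $\delta$, and some party has a move on it with gap below $\delta$. That move has strength 1, so this party's total weight is at least 1. Its false moves have total weight
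$$\frac{\|\mathbf s_{\rm false}\|_\rho^\rho}{\|\mathbf s\|_\rho^{\rho-1}}\le\|\mathbf s_{\rm false}\|_\rho\le2\bar s.$$
Hence $1\le W_{\rm true}+2\bar s\le3W_{\rm true}$. ∎

**Every equilibrium reveals the last level.** Fix a good instance. By Lemma B.3, the change of weights caused by a player's own deviation costs it at most $\frac\theta8\cdot\frac{32\rho}{\delta G}$. Summing over the $5G$ players gives
$$\frac1G\sum_i\big[u_i(a_i^*,a_{-i})-u_i(a)\big]\ge\frac\theta8\Big(\sum_{\text{all moves}}W_a\,(\mathrm{gap}_{a^*}-\mathrm{gap}_a)-\frac{160\rho}{\delta G}\Big).$$
A move with positive weight has $\mathrm{gap}_a\le2\delta$. A true move has $\mathrm{gap}_{a^*}\ge498\delta$, and a false move has $\mathrm{gap}_{a^*}\ge-2\delta$. The total weight is at most 10, and $160\rho/(\delta G)\le\delta$. Since $\theta\delta=\epsilon$, the right side is at least
$$\frac\epsilon8\,(500\,W_{\rm true}-41).$$
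Under an $\epsilon$-CCE, the left side has expectation at most $5\epsilon$. If non-terminal profiles had mass at least $1/2$, Lemma B.4 would make this expectation at least $\frac\epsilon8(\frac{500}6-41)>5\epsilon$. So every $\epsilon$-CCE gives mass more than $1/2$ to terminal profiles.

**The reduction.** Suppose a protocol finds an $\epsilon$-CCE in $R\le T-2$ rounds. Each party simulates its $G$ players and then broadcasts their actions, using at most $GB$ bits per round. The broadcast profile is terminal with probability at least $1/8$.

Now fix the public signs and the strings $\omega,\omega'$, which are independent of the chain. A profile gives positive lead to at most one path of length $T$. So a profile independent of $z_T$ is terminal with probability at most $q^{-5}$. By Lemma 3.2, the broadcast profile is terminal with probability at most
$$q^{-5}+20\,T^4\sqrt{GB/q}.$$
Since $G=O(T^2\log q)$ and $q=(2TB)^{C_1}$, this is below $1/8$ for a large enough $C_1$. This contradiction shows that $R_{\rm CCE}\ge T-1$. ∎
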